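# Bad semidefinite programs: a proof from one inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feasible semidefinite system is *badly behaved* if, for some objective with a finite optimal value, no dual solution attains that value. Pataki proved that, once a maximum rank slack is normalized, the badly behaved systems are exactly those whose constraint matrices span a matrix with a certain excluded pattern. We give a short, self-contained proof. If the pattern is absent, one inequality bounds the objective by the largest eigenvalues of two diagonal blocks, and separation from a compact convex set turns this inequality into an optimal dual solution. The proof needs no strong duality theorem, closedness criterion, or normal form of the system.

We also deduce Pataki's excluded minor and his description of well-behaved systems. Finally, we give a short proof of his theorem on feasible conic systems in finite dimensions, whose conditions are necessary for good behavior over any closed convex cone, and sufficient under a closedness assumption on one face.

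*Key words:* semidefinite programming; duality; badly behaved systems; exact penalty; closedness of the linear image

*MSC subject classification:* Primary: 90C46, 90C22; secondary: 52A20

## 1 Introduction. The main results

A linear program with a finite optimal value always has a dual solution of the same value. A semidefinite program need not. In [8] Pataki determined the constraint systems for which this failure can occur, and found that they all contain the same $2\times2$ system. The purpose of this note is to simplify the proof.

Let $A_1,\dots,A_m$ and $B$ be symmetric $n\times n$ matrices. We write $S\bullet Y=\operatorname{tr}SY$, $Ax=\sum_i x_iA_i$, and $A^*Y=(A_i\bullet Y)_{i=1}^m$, and consider the primal-dual pair

$$
\sup\{\langle c,x\rangle \mid Ax\preceq B\},\qquad\qquad \inf\{B\bullet Y \mid Y\succeq0,\ A^*Y=c\}.
$$

The primal system is $P_{SD}=\{x\mid Ax\preceq B\}$. Its *slacks* are the matrices $B-Ax$ with $x\in P_{SD}$.

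**Definition 1.** The system is *well-behaved* if, whenever the primal value is finite, some dual feasible solution has that value. Otherwise it is *badly behaved*.

**Example 1** ([8]). For any real $\alpha$, the system

$$
x_1\begin{pmatrix}\alpha&1\\1&0\end{pmatrix}\preceq\begin{pmatrix}1&0\\0&0\end{pmatrix}\tag{1.1}
$$

forces $x_1=0$, so $\sup x_1=0$. A dual solution of value $0$ would have a zero first row, which violates the constraint $\alpha y_{11}+2y_{12}=1$. Thus (1.1) is badly behaved.

A *rotation* replaces every $A_i$ by $T^TA_iT$ and $B$ by $T^TBT$, with $T$ invertible. It preserves good and bad behavior, since the primal problem is unchanged and $Y\mapsto T^{-1}YT^{-T}$ matches dual solutions of equal value. Any feasible system can be rotated to satisfy the following assumption.

**Assumption 1.** *The system $P_{SD}$ is feasible, and $Z=I_r\oplus0$ is a slack of maximum rank.*

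The main theorem of [8] is the following.

**Theorem 1** (Pataki). *Under Assumption 1, $P_{SD}$ is badly behaved if and only if, after a rotation that fixes $Z$, some linear combination of the $A_i$ and $B$ has the form*

$$
V=\begin{pmatrix}V_{11}&e_1&W\\ e_1^T&0&0\\ W^T&0&V_{33}\end{pmatrix}.\tag{1.2}
$$

*Here $V_{11}$ is $r\times r$, $e_1$ is the first unit vector, $W$ is arbitrary, and $V_{33}\succeq0$ may be empty.*

**Corollary 1** (Pataki). *Every feasible, badly behaved system can be reduced to (1.1), for some $\alpha$, by the following operations:*

1. *a rotation;*
2. *adding a combination of the $A_j$ to $B$, or replacing $A_i$ by a combination of the $A_j$ in which $A_i$ has a nonzero coefficient;*
3. *deleting a row and the matching column from all matrices;*
4. *deleting one of the $A_i$.*

**Theorem 2** (Pataki). *Under Assumption 1, $P_{SD}$ is well-behaved if and only if, after a rotation that fixes $Z$, both of these conditions hold:*

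1. *$U=0\oplus I_{n-r}$ is orthogonal to all the $A_i$ and to $B$;*
2. *if a linear combination of the $A_i$ and $B$ has a zero lower right block of order $n-r$, then its upper right $r\times(n-r)$ block is also zero.*

The substance of Theorem 1 is that a system without $V$ is well-behaved. Our proof of this has one idea. The upper left block bounds the objective on a subspace containing the feasible set. When there is no $V$, the lower right block bounds the distance to that subspace. Adding the two bounds gives inequality (2.4), whose right hand side is the support function of a compact set. Membership of $c$ in that set means that an optimal dual solution exists.

**Literature review.** Good behavior was studied for semi-infinite systems, under the name *uniform LP duality*, by Duffin, Jeroslow and Karlovitz [3]. In [8], Theorems 1 and 2 are derived from a theorem on general conic systems. That theorem rests on a homogenization argument and on the closedness criterion of [7]. Algebraic and copositive developments appear in [4] and [5], respectively.

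The closest earlier work, and the simplest proof we know of, is Pataki's later article [9]. It proves Theorems 1 and 2 together, by constructing one normal form for bad systems and another for good ones. It invokes strong duality under Slater's condition twice. The first use solves a reduced problem, whose dual solution is then completed by solving linear equations and adding a multiple of $U$. The second use, on an auxiliary pair of semidefinite programs, shows that $V$ exists when $U$ does not.

Inequality (2.4) replaces the normal forms, both uses of strong duality, and the completion step. The matrix $U$ plays no role in our proof of Theorem 1. The linear algebra in Lemma 1 and the easy "if" direction are variants of arguments in [8, 9].

Penalizing the distance to a constraint set is a classical device; see Clarke [2, Proposition 2.4.3]. The link between error bounds and bounded multipliers is also well known [1, 6]. Our contribution is the observation that the absence of $V$ supplies such a penalty immediately. For general cones we use condition (3.1), which comes from [7]. There we claim only a short, self-contained route to the result.

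**Organization.** Section 2 proves Theorem 1, Corollary 1 and Theorem 2. Section 3 is independent of it and proves the general conic theorem of [8]. We do not revisit the second order cone specializations or the complexity corollaries of [8].

**Notation and preliminaries.** The blocks of a symmetric $n\times n$ matrix $S$ are $S_{11},S_{12},S_{22}$, with $S_{11}$ of order $r$. We write $\mathcal R$ and $\mathcal N$ for range and nullspace, $|\cdot|$ for the euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|A\|=\max_{|x|\le1}\|Ax\|$. For a symmetric matrix $S$ let

$$
\lambda(S)=\max\{0,\lambda_{\max}(S)\}=\max\{S\bullet Y\mid Y\succeq0,\ \operatorname{tr}Y\le1\},\tag{1.3}
$$

with $\lambda(S)=0$ if $S$ is empty. Clearly $\lambda(S)\le\lambda(S')+\|S-S'\|$.

Besides weak duality, Section 2 uses one fact of convex analysis, the separation of a point from a compact set [10, Theorem 13.1]: if $C\subseteq\mathbb R^m$ is nonempty, compact and convex, then

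$$
\langle c,x\rangle\le\max_{g\in C}\langle g,x\rangle\ \text{ for all }x\quad\Longrightarrow\quad c\in C.\tag{1.4}
$$

## 2 Badly and well-behaved semidefinite systems

Write $Z=B-Ax_0$. Translating $x$ by $x_0$ shifts the primal and dual objectives by the same constant, and preserves the span of the $A_i$ and $B$. So we may assume $B=Z$. Multiples of $Z$ affect only the upper left block, so it suffices to consider matrices $V=Ax$. Define the subspace

$$
E=\{x\mid (Ax)_{12}=0,\ (Ax)_{22}=0\}.
$$

**Lemma 1.** *Let $V=Ax$.*

1. *If $Z+V\succeq0$, then $x\in E$. In particular, $P_{SD}\subseteq E$.*
2. *If $V_{22}\succeq0$ and $x\notin E$, then a rotation that fixes $Z$ brings $V$ to the form (1.2).*

**Proof** (1) The average of the slacks $Z$ and $Z+V$ is a slack with nullspace $\mathcal N(Z)\cap\mathcal N(Z+V)$. Since $Z$ has maximum rank, $\mathcal N(Z)\subseteq\mathcal N(Z+V)$. So the last $n-r$ columns of $V$ vanish.

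(2) There is a vector $w$ with $V_{22}w=0$ and $V_{12}w\ne0$. Otherwise $V_{12}=D^TV_{22}$ for some $D$, and for small $\epsilon>0$

$$
Z+\epsilon V=\begin{pmatrix}I_r+\epsilon(V_{11}-D^TV_{22}D)&0\\0&0\end{pmatrix}+\epsilon\begin{pmatrix}D^T\\ I\end{pmatrix}V_{22}\begin{pmatrix}D&I\end{pmatrix}\succeq0,
$$

contrary to (1). Scale $w$ so that $|V_{12}w|=1$. Take $T=Q\oplus R$, where $Q$ is orthogonal with first column $V_{12}w$, and $R$ is invertible with first column $w$. Then $T^TZT=Z$, the first column of $Q^TV_{12}R$ is $e_1$, and $R^TV_{22}R\succeq0$ has a zero first column. □

**Proof of Theorem 1:** *If.* Let $V=A\bar x$ have the form (1.2). Define $c$ by $\langle c,x\rangle=-(Ax)_{1,r+1}$, the negative of the entry in position $(1,r+1)$. This objective vanishes on $P_{SD}\subseteq E$, so its optimal value is $0$. A dual solution $Y$ of value $0$ has $\operatorname{tr}Y_{11}=0$, hence $Y=0\oplus Y_{22}$. This gives the contradiction

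$$
-1=\langle c,\bar x\rangle=V\bullet Y=V_{22}\bullet Y_{22}\ge0.
$$

*Only if.* Suppose that no rotation fixing $Z$ produces a matrix (1.2). By Lemma 1,

$$
(Ax)_{22}\succeq0\quad\Longrightarrow\quad x\in E.\tag{2.1}
$$

Taking $x=-d$ shows that $\lambda((Ad)_{22})>0$ for all nonzero $d\in E^\perp$. The unit sphere of $E^\perp$ is compact, so there is $\delta>0$ with

$$
\delta|d|\le\lambda((Ad)_{22})\qquad(d\in E^\perp).\tag{2.2}
$$

Let $c$ have finite optimal value $v$. As $0$ is feasible, $v\ge0$. If $e\in E$ and $t>\lambda((Ae)_{11})$, then $Ae\preceq tZ$, so $e/t$ is feasible and $\langle c,e\rangle\le vt$. Hence

$$
\langle c,e\rangle\le v\,\lambda((Ae)_{11})\qquad(e\in E).\tag{2.3}
$$

Put $\mu=(|c|+v\|A\|)/\delta$. Split any $x\in\mathbb R^m$ as $x=e+d$, with $e\in E$ and $d\in E^\perp$. Then $(Ax)_{22}=(Ad)_{22}$, so (2.3) and (2.2) give

$$
\begin{aligned}
\langle c,x\rangle&\le v\,\lambda((Ae)_{11})+|c|\,|d|\\
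&\le v\,\lambda((Ax)_{11})+(|c|+v\|A\|)\,|d|\\
&\le v\,\lambda((Ax)_{11})+\mu\,\lambda((Ax)_{22}).
\end{aligned}\tag{2.4}
$$

By (1.3), the last expression is the maximum of $\langle A^*Y,x\rangle$ over the compact convex set

$$
\{\,Y=Y_{11}\oplus Y_{22}\succeq0\mid \operatorname{tr}Y_{11}\le v,\ \operatorname{tr}Y_{22}\le\mu\,\}.
$$

By (1.4), $c=A^*Y$ for some $Y$ in this set. This $Y$ is dual feasible and $Z\bullet Y\le v$, with equality by weak duality. So $P_{SD}$ is well-behaved. □

**Remark 1.** The proof shows that good behavior is equivalent to (2.1). For a well-behaved system with $B=Z$, it also gives a block-diagonal optimal dual solution of trace at most $v+(|c|+v\|A\|)/\delta$, where $\delta$ does not depend on $c$. The existence of block-diagonal solutions is noted in the journal version of [8].

**Proof of Corollary 1:** By operations 1 and 2 we arrange that $B=Z$ and that some $V=A\bar x$ has the form (1.2). Choose $i$ with $\bar x_i\neq0$, replace $A_i$ by $V$, and delete the other $A_j$. Keeping only rows and columns $1$ and $r+1$ leaves (1.1). □

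**Proof of Theorem 2:** Suppose both conditions hold, and $(Ax)_{22}\succeq0$. This block has zero trace by condition (1), so it is zero. Then $x\in E$ by condition (2). Thus (2.1) holds, and the system is well-behaved.

Conversely, let the system be well-behaved. The objective $c=-A^*(0\oplus I_{n-r})$ vanishes on $P_{SD}\subseteq E$, so it has a dual solution of value $0$, necessarily of the form $0\oplus Y_{22}$. Hence $A^*\big(0\oplus(I+Y_{22})\big)=0$, and the rotation by $I_r\oplus(I+Y_{22})^{1/2}$ gives condition (1). The rotated system is well-behaved, so it satisfies (2.1), which implies condition (2). □

## 3 Badly and well-behaved conic linear systems

Now let $A$ be a linear map between finite dimensional euclidean spaces, $K$ a closed convex cone in the target space, and $K^*$ its dual cone. Assume that $P=\{x\mid b-Ax\in K\}$ is nonempty. Definition 1 applies to the pair

$$
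\sup\{\langle c,x\rangle\mid x\in P\},\qquad\qquad\inf\{\langle b,y\rangle\mid y\in K^*,\ A^*y=c\}.
$$

Fix a *maximum slack* $z$, that is, a point in the relative interior of $\{b-Ax\mid x\in P\}$. Let $F$ be the smallest face of $K$ containing $z$, so that $z\in\operatorname{ri}F$, and let $F^\triangle=K^*\cap F^\perp$. The elements of $\operatorname{ri}F^\triangle$ are called *strictly complementary* to $z$. Write $\operatorname{lin}F$ for the span of $F$, and abbreviate

$$
\operatorname{dir}=\{w\mid z+\epsilon w\in K\text{ for some }\epsilon>0\},\quad
\operatorname{ldir}=\operatorname{dir}\cap-\operatorname{dir},\quad
\tan=\operatorname{cl}\operatorname{dir}\cap-\operatorname{cl}\operatorname{dir}.
$$

Finally, let $M(x,s)=Ax+sb$ and $L=\mathcal R(M)$. Then $M^*y=(A^*y,\langle b,y\rangle)$.

**Theorem 3** (Pataki [8, Theorem 5]). *Consider the statements*

1. *$P$ is well-behaved.*
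2. *The set $H=M^*K^*+(\{0\}\times\mathbb R_+)$ is closed.*
3. *The set $M^*K^*$ is closed.*
4. *$L\cap(\operatorname{cl}\operatorname{dir}\setminus\operatorname{dir})=\emptyset$.*
5. *Some $u\in\mathcal N(M^*)$ is strictly complementary to $z$, and $L\cap(\tan\setminus\operatorname{ldir})=\emptyset$.*

*Then $(3)\Rightarrow(2)\Leftrightarrow(1)\Rightarrow(4)\Leftrightarrow(5)$. If $K^*+F^\perp$ is closed, all five statements are equivalent.*

We use these standard facts about a nonempty convex set $C$ [10, Sections 6 and 14].

- A segment in $C$ that ends in $\operatorname{ri}C$ can be prolonged within $C$. Hence a linear function that is nonnegative on $C$ and zero at a point of $\operatorname{ri}C$ is zero on $C$.
- If $\operatorname{cl}C$ is a subspace, then $C=\operatorname{cl}C$.
- If $C$ is a cone, then $C^{**}=\operatorname{cl}C$ and $C+\operatorname{ri}C\subseteq\operatorname{ri}C$.

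As before, we translate $x$ so that $b=z$. This preserves (1), $L$ and $\mathcal N(M^*)=L^\perp$, and it changes the sets in (2) and (3) by an invertible linear map.

**Lemma 2.** *We have*

$$
F^\triangle=K^*\cap z^\perp,\quad \operatorname{cl}\operatorname{dir}=(F^\triangle)^*,\quad \operatorname{ldir}=\operatorname{lin}F,\quad L\cap\operatorname{dir}=L\cap\operatorname{lin}F.
$$

*Moreover, (4) is equivalent to*

$$
M^*F^\triangle=M^*F^\perp.\tag{3.1}
$$

**Proof** The first equation holds because $z\in\operatorname{ri}F$. By definition $\operatorname{dir}=K+\mathbb Rz$, whose dual cone is $K^*\cap z^\perp$. This gives the second equation. If $z\pm\epsilon w\in K$, then both points lie in the face $F$, so $w\in\operatorname{lin}F$. The converse follows from $z\in\operatorname{ri}F$, and the third equation is proved.

If $Ax+sz\in\operatorname{dir}$, then $Ax\in\operatorname{dir}$, so $z+\epsilon Ax$ is a slack for small $\epsilon>0$. Since $z$ is a maximum slack, so is $z-\epsilon Ax$ a slack for small $\epsilon>0$. Thus $Ax\in\operatorname{ldir}=\operatorname{lin}F$, which gives the fourth equation.

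Statement (4) therefore reads $L\cap(F^\triangle)^*=L\cap\operatorname{lin}F$. The preimages of these two sets under $M$ are the dual cones of $M^*F^\triangle$ and $M^*F^\perp$. So (4) says that the closure of the convex cone $M^*F^\triangle$ is the subspace $M^*F^\perp$, and this is equivalent to (3.1). □

**Proof of Theorem 3:**

**Proof of (1) ⇔ (2)** The dual cone of $H$ is $\{(x,s)\mid s\ge0,\ Ax+sz\in K\}$. Its points with $s>0$ are the positive multiples of $(-x,1)$ with $x\in P$. They are dense in it, since $z\in K$ allows us to increase $s$. Hence

$$
\operatorname{cl}H=H^{**}=\{(c,t)\mid \textstyle\sup_{x\in P}\langle c,x\rangle\le t\}.
$$

On the other hand, $(c,t)\in H$ means that the dual problem for $c$ has a feasible solution of value at most $t$. By weak duality, $H=\operatorname{cl}H$ exactly when $P$ is well-behaved.

**Proof of (3) ⇒ (2)** Suppose $M^*y_k+(0,s_k)$ converges, with $y_k\in K^*$ and $s_k\ge0$. Its last coordinate $\langle z,y_k\rangle+s_k$ is a sum of nonnegative terms, so $s_k$ converges along a subsequence. Along it $M^*y_k$ converges too, and its limit is in $M^*K^*$ by (3).

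**Proof of (1) ⇒ (4)** Let $f\in F^\perp$. For $x\in P$ we have $-Ax\in L\cap\operatorname{dir}\subseteq\operatorname{lin}F$, so the objective $A^*f$ vanishes on $P$. By (1) there is $y\in K^*$ with $A^*y=A^*f$ and $\langle z,y\rangle=0=\langle z,f\rangle$. Thus $y\in F^\triangle$ and $M^*y=M^*f$. Since $F^\triangle\subseteq F^\perp$, this proves (3.1).

**Proof of (4) ⇔ (5)** Assume (4), and pick $u_0\in\operatorname{ri}F^\triangle$. By (3.1) there is $g\in F^\triangle$ with $M^*g=-M^*u_0$. Then $u=u_0+g$ lies in $\operatorname{ri}F^\triangle\cap\mathcal N(M^*)$. Also $L\cap\tan\subseteq L\cap\operatorname{dir}\subseteq\operatorname{ldir}$, so (5) holds.

Assume (5), and let $w\in L\cap\operatorname{cl}\operatorname{dir}$. The function $\langle w,\cdot\rangle$ is nonnegative on $F^\triangle$ and vanishes at $u$, so it vanishes on $F^\triangle$. Hence $w\in\tan$, and (5) gives $w\in\operatorname{ldir}\subseteq\operatorname{dir}$.

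**Proof of (4) ⇒ (3) when $K^*+F^\perp$ is closed** Let $\pi$ be the orthogonal projection onto $\operatorname{lin}F$. The set $\pi K^*=(K^*+F^\perp)\cap\operatorname{lin}F$ is closed.

Suppose $M^*y_k\to h$ with $y_k\in K^*$. Each $w\in\operatorname{lin}F$ has $z\pm\epsilon w\in K$ for some $\epsilon>0$, so $|\langle w,y_k\rangle|\le\langle z,y_k\rangle/\epsilon$. As $\langle z,y_k\rangle$ converges, the sequence $\pi y_k$ is bounded. Passing to a subsequence, we get $\pi y_k\to\pi y$ for some $y\in K^*$. The subspace $M^*F^\perp$ is closed, so by (3.1)

$$
h-M^*y=\lim_k M^*(I-\pi)(y_k-y)\in M^*F^\perp=M^*F^\triangle.
$$

Therefore $h\in M^*(y+F^\triangle)\subseteq M^*K^*$. □

## References

[1] H. H. Bauschke, J. M. Borwein, and W. Li. Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization. *Math. Program.*, 86:135–160, 1999.

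[2] F. H. Clarke. *Optimization and Nonsmooth Analysis.* Wiley, New York, 1983.

[3] R. J. Duffin, R. G. Jeroslow, and L. A. Karlovitz. Duality in semi-infinite linear programming. In *Semi-Infinite Programming and Applications*, Lecture Notes in Econom. and Math. Systems 215, pages 50–62. Springer, 1983.

[4] Y. Jiang and B. Sturmfels. Bad projections of the PSD cone. arXiv:2006.09956, 2020.

[5] O. I. Kostyukova, T. V. Tchemisova, and O. S. Dudina. Explicit criterion of uniform LP duality for linear problems of copositive optimization. arXiv:2302.09348, 2023.

[6] K. F. Ng and W. H. Yang. Regularities and their relations to error bounds. *Math. Program.*, 99:521–538, 2004.

[7] G. Pataki. On the closedness of the linear image of a closed convex cone. *Math. Oper. Res.*, 32(2):395–412, 2007.

[8] G. Pataki. Bad semidefinite programs: they all look the same. arXiv:1112.1436; revised version in *SIAM J. Optim.*, 27(1):146–172, 2017. Our statements and citations follow the early preprint version, in which the results reproved here are Theorems 1, 2 and 5 and Corollary 1.

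[9] G. Pataki. Characterizing bad semidefinite programs: normal forms and short proofs. *SIAM Rev.*, 61(4):839–859, 2019. arXiv:1709.02423.

[10] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.
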